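\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo,titlesec}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\titleformat{\section}[block]{\normalfont\scshape\large\filcenter}{\thesection}{1em}{}
\titleformat{\subsection}{\normalfont\scshape\large}{\thesubsection}{1em}{}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{\textsc{Remark}}

\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Z}{\mathbb{Z}}

\title{\textsc{The characterization of Top Trading Cycles is exponentially fragile under truncation-proofness and under eligibility constraints}}
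\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $n$ agents exchange their indivisible endowments, efficiency, individual rationality and strategy-proofness single out the Top Trading Cycles (TTC) rule, even if lotteries are allowed. We ask how accurately the axioms must hold for this conclusion to survive.

We first show that a probabilistic rule that violates each axiom by at most $\eps$ gives every agent her TTC object with probability at least $1-6\cdot 3^{2n/3}\eps$. On the unrestricted domain, this requires the incentive constraint only for \emph{truncations}. For that requirement, the factor $3^{2n/3}$ is optimal up to a constant, even among rules that are exactly SD-Pareto efficient and SD-individually rational.

We then allow \emph{all} misreports, in markets where each agent is eligible for a publicly known set of objects. For every $L\ge1$ and $n>6L$ there is such a market in which any two axioms can hold exactly, and the third up to $3^{-L}$, while at some profile all $n$ agents trade with certainty although only $6L$ trade under TTC. Over these markets the critical error is therefore $2^{-\Theta(n)}$. For all misreports without eligibility constraints, we prove only the upper bound on the distance from TTC.

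\medskip
\noindent MSC2010 Subject Classification: 91B14, 91B68, 91B32
\end{abstract}

\section{Introduction}\label{se_intro}

\subsection{Description and motivation of the problem}

In the housing market of \citet{shapley1974}, each of $n$ agents owns one object and ranks the objects strictly. \citet{ma1994} proved that the Top Trading Cycles (TTC) rule is the only deterministic rule that is Pareto efficient, individually rational and strategy-proof. A designer may dislike the TTC outcome, for example because it leaves many agents without a trade. Ma's theorem says that she cannot change it without giving up an axiom.

\citet{donthu2025} ask whether she can escape by using lotteries and by demanding less of incentives. Lotteries make this a quantitative question. A deterministic rule either meets an incentive constraint or fails it. A probabilistic rule can fail it by one part in a billion, and such a failure is unlikely to influence behavior. The same goes for an inefficient outcome that is drawn with negligible probability. The practical force of the characterization thus depends on whether a rule that almost satisfies the axioms is almost TTC.

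For a fixed number of agents, compactness gives a positive answer but no rate. If errors of order $1/n^2$, say, forced a rule to be close to TTC, the characterization would be a real constraint on design. If exponentially small errors allow quite different outcomes, it rests on a precision that has little economic meaning in a market of moderate size.

We study this question for two incentive requirements. The first, \emph{truncation-proofness}, concerns misreports in which an agent overstates the value of her own object and ranks the other objects truthfully. It is already enough to characterize TTC \citep{coreno2024}. The second is strategy-proofness itself. For the second we allow \emph{eligibility constraints}: each agent can receive only objects from a publicly known set, as with medical compatibility in kidney exchange \citep{roth2004}.

\subsection{Contribution of the Paper}

There are three theorems. Theorem~\ref{thm_1} is a quantitative form of Ma's theorem. If a probabilistic rule meets each axiom up to $\eps$, then each agent misses her TTC object with probability at most $6\cdot3^{2n/3}\eps$. At a given profile, the bound is an explicit function of the lengths of the trading cycles. It holds under truncation-proofness when preferences are unrestricted, with or without eligibility constraints. It also holds under strategy-proofness on the \emph{free pair at the top} (FPT) domains considered by \citet{donthu2025}.

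Theorem~\ref{thm_2} shows that the rate $3^{2n/3}\approx 2.08^n$ is exact for truncation-proofness in the standard model. For $n\ge7$ there is an SD-Pareto efficient and SD-individually rational rule under which no truncation gains more than $81\cdot 3^{-2n/3}$, and which at some profile selects the TTC assignment with probability zero.

Theorem~\ref{thm_3} shows that an exponential loss remains when all misreports are allowed, in a market where each agent is eligible for at most four objects besides her own. Any one of the three axioms may be chosen to carry an error of $3^{-L}$, with the other two holding exactly. At one profile, all $n$ agents then trade with certainty, whereas TTC leaves $n-6L$ of them with their endowments. For instance, with $200$ agents, an incentive to lie of less than $10^{-9}$ lets $80$ more agents trade. Every rule that meets the axioms exactly gives these agents no chance of trading.

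The lower bounds are worst-case statements. The rules meet the stated axioms at every profile, but their distance from TTC is exhibited at specially built profiles. One case remains open: we do not know whether an exponential loss occurs when all misreports are allowed and every agent is eligible for every object.

\subsection{Related Literature}

\citet{rothpostlewaite1977} identify the TTC assignment with the strict core, and \citet{roth1982} proves that TTC is strategy-proof. \citet{anno2015} and \citet{sethuraman2016} give short proofs of Ma's theorem. Later work changes the form of the axioms. \citet{ekici2024} uses pair efficiency, and \citet{ekiciyenmez2026} use weak rationality requirements for individuals and pairs. \citet{altuntas2023} and \citet{coreno2024} restrict attention to simple manipulations. Truncations were studied earlier in two-sided matching, notably by \citet{rothrothblum1999}. All these characterizations impose exact axioms, and we know of no earlier rate of stability for them.

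The closest paper is \citet{donthu2025}. We use its probabilistic framework. Our proof of Theorem~\ref{thm_1}, like the proofs there and those of Ma's theorem, changes the preferences along a trading cycle one agent at a time. Their incentive axiom protects only the probability of an agent's first choice. Example~\ref{ex_top} shows that this axiom does not characterize TTC with four agents, so we do not rely on their theorems.

Measuring manipulability by the largest expected gain is standard; see \citet{birrell2011} and \citet{carroll2013} for voting. Quantitative versions of the Gibbard--Satterthwaite theorem, such as that of \citet{mossel2015}, have polynomial bounds, although they average over profiles. \citet{kannan2015} design a noisy, approximately efficient version of TTC for reasons of privacy. Our lower bounds were suggested in part by a phenomenon in proof complexity: a short argument by cases may need exponentially large coefficients once it is written as a sum of inequalities \citep{goos2022}. No result from that literature is used. We check efficiency with the acyclicity criterion of \citet{bogomolnaia2001}.

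Section~\ref{sec_prelim} sets out the model, and Section~\ref{sec_ttc} recalls TTC. Section~\ref{sec_trunc} gives the upper bound and the matching lower bound for truncations. Section~\ref{sec_sp} treats all misreports, and Section~\ref{sec_future} lists open questions. The theorems are proved in the Appendix.

\section{Preliminaries}\label{sec_prelim}

There is a set $N$ of $n$ agents and a set $X=\{x_i: i\in N\}$ of objects, where $x_i$ is the endowment of agent $i$. A \textbf{market} specifies, for each $i$, a set $X_i\subseteq X$ of objects for which she is eligible, with $x_i\in X_i$. In the \textbf{standard market}, $X_i=X$ for all $i$.

A preference $P_i$ is a linear order on $X_i$. We write $P_i\equiv xy\cdots$ when $x$ is ranked first and $y$ second. The upper contour set $U(x,P_i)$ consists of $x$ and the objects ranked above it. Unless a domain is mentioned, preferences are \textbf{unrestricted}: every linear order on $X_i$ is admissible. In the standard market, a common domain $\mathcal D$ is an \textbf{FPT domain} if, for all distinct $x,y\in X$, it contains a preference $xy\cdots$ \citep{sen2011}.

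A preference $P_i'$ is a \textbf{truncation} of $P_i$ if the two agree on $X_i\setminus\{x_i\}$ and $U(x_i,P_i')\subseteq U(x_i,P_i)$.

\subsection{Probabilistic assignment rules and their properties}

A deterministic assignment is a bijection from $N$ to $X$ that gives each $i$ an object in $X_i$. A probabilistic assignment is a bi-stochastic matrix $A$ with $A_{ix}=0$ for $x\notin X_i$. By the Birkhoff--von Neumann theorem, it is induced by some lottery over deterministic assignments. We put $A_{iU}=\sum_{x\in U}A_{ix}$. A \textbf{probabilistic assignment rule} (PAR) $\varphi$ selects a probabilistic assignment at each admissible profile $P=(P_i)_{i\in N}$. Throughout, $\eps\ge0$.

\begin{definition}[Incentives]
A PAR $\varphi$ is \textbf{$\eps$-SD-strategy-proof} if
\[
\varphi_{iU}(P_i',P_{-i})\le \varphi_{iU}(P)+\eps
\]
for every profile $P$, agent $i$, admissible $P_i'$ and upper contour set $U$ of $P_i$. It is \textbf{$\eps$-SD-truncation-proof} if this holds whenever $P_i'$ is a truncation of $P_i$.
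\end{definition}

Equivalently, the misreports in question raise expected utility by at most $\eps$, for every utility function with values in $[0,1]$ that represents $P_i$.

\begin{definition}[Individual rationality]
A PAR is \textbf{$\eps$-SD-individually rational} if, at every profile, each agent receives an object worse than her endowment with probability at most $\eps$.
\end{definition}

\begin{definition}[Efficiency]
A PAR $\varphi$ is \textbf{$\eps$-ex post Pareto efficient} if each $\varphi(P)$ is induced by a lottery that puts probability at least $1-\eps$ on deterministic assignments that are Pareto efficient at $P$. It is \textbf{SD-Pareto efficient} if, at every $P$, there is no probabilistic assignment $B\ne\varphi(P)$ with $B_{iU}\ge\varphi_{iU}(P)$ for every $i$ and every upper contour set $U$ of $P_i$.
\end{definition}

We drop the prefix when $\eps=0$. SD-Pareto efficiency implies ex post Pareto efficiency, since improving one assignment in the support of a lottery improves the lottery.

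\section{Top Trading Cycles (TTC) Rule}\label{sec_ttc}

Fix a profile $P$. Let each remaining agent point to the owner of her best remaining eligible object. Choose a cycle, give each of its members the object of the agent she points to, and remove these agents and objects. Repeating this produces a \textbf{sequence of trading cycles} $C_1,\dots,C_q$. The resulting assignment $T(P)$ does not depend on the order in which cycles are chosen. By construction, any object that a member $i$ of $C_s$ prefers to $T_i(P)$ is owned by a member of $C_1\cup\dots\cup C_{s-1}$.

We use the following classical facts \citep{rothpostlewaite1977,roth1982}. They hold in every market, as one sees by placing ineligible objects at the bottom of each preference.

\begin{theorem*}
The rule $T$ is strategy-proof, individually rational and Pareto efficient. Moreover, no set of agents can redistribute their own endowments so that all of them are weakly better off than at $T(P)$ and one is strictly better off.
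\end{theorem*}

The \textbf{distance from TTC} of a PAR $\varphi$ at $P$ is
\[
\dist(\varphi,P)=\max_{i\in N}\big(1-\varphi_{iT_i(P)}(P)\big).
\]

A bound on this distance is possible only for axioms that characterize TTC when they hold exactly. \citet{donthu2025} use \emph{SD-top-strategy-proofness}, which imposes the incentive constraint only when $U$ consists of the agent's first choice. The next example explains why we use truncation-proofness instead.

\begin{example}\label{ex_top}
In the standard market with four agents, let $f=T$ except at the profiles with
\[
P_1\equiv x_4x_2x_3x_1,\qquad P_2\equiv x_4x_1x_2x_3,\qquad P_3\equiv x_1\cdots,\qquad P_4\equiv x_4\cdots .
\]
There $T(P)=(x_2,x_1,x_3,x_4)$, and we set $f(P)=(x_3,x_2,x_1,x_4)$. This assignment is individually rational. It is Pareto efficient because agents $3$ and $4$ have their first choices and agent $2$ prefers $x_2$ to $x_3$.

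To check top-strategy-proofness, it suffices to consider one agent while the other three report as displayed. Agent $4$ always receives her TTC object. Agents $1$ and $2$ can never obtain $x_4$, and each obtains any other object by ranking it first. Agent $3$ can obtain only $x_1$ or $x_3$, and obtains either by ranking it first. So $f$ is top-strategy-proof and differs from $T$.

Theorems 1--4 of the November 2025 version of \citet{donthu2025} therefore need a stronger incentive axiom. Their induction applies the axiom after a cycle has been removed, when an agent's best remaining object need not be her first choice. \hfill$\square$
\end{example}

\section{Results under Approximate Truncation-proofness}\label{sec_trunc}

\subsection{An upper bound on the distance from TTC}

\begin{theorem}\label{thm_1}
Let $\varphi$ be an $\eps$-ex post Pareto efficient and $\eps$-SD-individually rational PAR. Suppose that one of the following holds.
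\begin{enumerate}[(a)]
\item The market is arbitrary, preferences are unrestricted, and $\varphi$ is $\eps$-SD-truncation-proof.
\item The market is standard, the domain is FPT, and $\varphi$ is $\eps$-SD-strategy-proof.
\end{enumerate}
Then, at every profile $P$ with sequence of trading cycles $C_1,\dots,C_q$,
\[
\dist(\varphi,P)\;\le\;3\eps\sum_{s=1}^q\ \prod_{j=s}^q|C_j|^2\;\le\;6\cdot3^{2n/3}\,\eps .
\]
\end{theorem}

For $\eps=0$, part (a) gives Ma's theorem and its version for truncations, for probabilistic rules. Part (b) shows that the characterizations under Pareto efficiency stated by \citet{donthu2025} are valid on all FPT domains if SD-strategy-proofness is assumed.

\subsection{A matching lower bound}

The first bound in Theorem~\ref{thm_1} multiplies the accumulated error by $k^2$ at each cycle of length $k$. This is most costly per agent when $k=3$. The next theorem shows that this multiplication really occurs.

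\begin{theorem}\label{thm_2}
Consider the standard market with $n\ge7$ agents and unrestricted preferences, and let $q=\lfloor (n-4)/3\rfloor$. For every $\eps\ge0$ there are an SD-Pareto efficient, SD-individually rational and $\eps$-SD-truncation-proof PAR $\varphi$ and a profile $P$ with
\[
\dist(\varphi,P)\;\ge\;\min\{1,\,(9+9^2+\dots+9^q)\,\eps\}\;\ge\;\min\Big\{1,\,\tfrac1{81}\,3^{2n/3}\eps\Big\}.
\]
\end{theorem}

Under these axioms, the largest possible distance from TTC is therefore of exact order $\min\{1,3^{2n/3}\eps\}$, uniformly in $n\ge7$ and $\eps$.

The idea is as follows. Suppose the rule sometimes gives an agent a fallback object in place of her TTC object. To discourage truncation, it must withhold the TTC object almost as often when she declares the fallback unacceptable. It can do so efficiently by breaking her cycle and giving another member an object from an earlier cycle. The agent displaced from the earlier cycle then takes the fallback. Different truncations lead to different profiles, so the same earlier losses can support all of them.

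\section{Results under Approximate Strategy-proofness}\label{sec_sp}

The rule in Theorem~\ref{thm_2} is protected only against truncations. We now protect against every misreport, and also let the error fall on either of the other axioms. An agent \emph{trades} if she receives an object that she prefers to her endowment.

\begin{theorem}\label{thm_3}
Let $L\ge1$ and $n>6L$ be integers, and put $\eps=3^{-L}$. There is a market with $n$ agents, each eligible for at most four objects besides her own, that admits the following three PARs on unrestricted preferences:
\begin{enumerate}[(i)]
\item one that is SD-Pareto efficient, SD-individually rational and $\eps$-SD-strategy-proof;
\item one that is SD-Pareto efficient, $\eps$-SD-individually rational and SD-strategy-proof;
\item one that is $\eps$-ex post Pareto efficient, SD-individually rational and SD-strategy-proof.
\end{enumerate}
There is a profile $P^*$ at which all $n$ agents trade with probability one under each of these rules, while exactly $6L$ agents trade under TTC. In particular, each rule has distance $1$ from TTC at $P^*$. The rules in (ii) and (iii) are lotteries over strategy-proof deterministic rules.
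\end{theorem}

Take $L=\lfloor(n-1)/6\rfloor$ and compare with Theorem~\ref{thm_1}(a). Over all markets with $n$ agents, the smallest error that permits distance $1$ is $2^{-\Theta(n)}$, whichever axiom carries it.

The market has $L$ levels, each with three pairs of agents. Each rule draws one pair per level at random, and then applies a deterministic rule that depends on this \emph{path}. All $3^L$ deterministic rules differ from TTC at $P^*$, so each of them must violate an axiom somewhere. We arrange that the reports at which this happens identify the path. No two paths then violate the same constraint. Averaging divides the violation by $3^L$ and preserves the departure from TTC.

\begin{remark}\label{rem_bossy}
The deterministic rules used in (ii) and (iii) are \emph{bossy}: an agent can change the objects of others without changing her own. This is necessary. Suppose that $\varphi$ is a lottery over strategy-proof, non-bossy rules, and that at every profile the rule drawn is individually rational and Pareto efficient with probability at least $1-\eps$. A standard monotonicity argument \citep[cf.][]{takamiya2001} then gives $\dist(\varphi,P)\le\eps$.

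Indeed, let $\bar P$ arise from $P$ when each agent who trades under TTC moves her endowment to just below $T_i(P)$. By induction over the trading cycles, $T(P)$ is the only individually rational and Pareto efficient assignment at $\bar P$. Take a rule in the lottery that selects it there, and restore the preferences one at a time. The objects above $T_i(P)$ are the same in $P_i$ and $\bar P_i$, so strategy-proofness keeps the object of agent $i$ fixed. Non-bossiness keeps all the other objects fixed. \hfill$\square$
\end{remark}

\section{Future Directions}\label{sec_future}

The main open case is $\eps$-SD-strategy-proofness in the standard market with unrestricted preferences. Theorem~\ref{thm_1} applies there, but neither lower bound does. Our proof of Theorem~\ref{thm_3} needs the agents off the chosen path to receive their TTC objects, and this fails when an agent on the path may request any object. Under eligibility constraints, it remains to find the exact base of the exponential, which lies between $3^{1/6}$ and $3^{2/3}$. One may also ask how far an almost strategy-proof rule can be from TTC at a randomly drawn profile.

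\appendix

\section{Proof of Theorem \ref{thm_1}}

Fix $P$ and $C_1,\dots,C_q$. Put $t_i=T_i(P)$, $U_i=U(t_i,P_i)$ and $N_s=C_1\cup\dots\cup C_s$. In a deterministic assignment, say that $i$ \emph{loses} if her object is outside $U_i$, and \emph{gains} if it is in $U_i\setminus\{t_i\}$. These terms always refer to the fixed profile $P$. For an admissible profile $Q$, let $D_i(Q)=1-\varphi_{iU_i}(Q)$ be the probability that $i$ loses. Put $\Lambda_0=0$ and
\[
\Lambda_s=\max\Big\{\sum_{i\in N_s}D_i(Q)\;:\;Q_i=P_i\text{ for all }i\in N_s\Big\}.
\]

\begin{claim}\label{cl_gain}
If no member of $N_{s-1}$ loses in a deterministic assignment, then each $i\in N_{s-1}$ receives $t_i$, and no member of $C_s$ gains.
\end{claim}

\begin{proof}
Use induction on $s$. Members of $C_1$ cannot gain. For $s>1$, the induction hypothesis says that each $i\in N_{s-2}$ receives $t_i$ and that no member of $C_{s-1}$ gains. As none of them loses, each $i\in C_{s-1}$ also receives $t_i$. So the members of $N_{s-1}$ hold all the objects that they own. A member of $C_s$ can gain only by receiving one of these objects.
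\end{proof}

Consequently, if $Q$ agrees with $P$ on $N_{s-1}$, then in any lottery inducing $\varphi(Q)$,
\begin{equation}\label{eq_gain}
\Pr(\text{some member of }C_s\text{ gains})\le\Lambda_{s-1}.
\end{equation}

For each $i$ with $t_i\ne x_i$, choose a preference $\bar P_i$. In case (a), it is the truncation of $P_i$ with $x_i$ just below $t_i$. In case (b), it is an admissible preference $t_ix_i\cdots$. In both cases, $\bar P_i$ ranks $t_i$ above $x_i$ and $U(x_i,\bar P_i)\subseteq U_i\cup\{x_i\}$. The incentive axiom gives
\begin{equation}\label{eq_ic}
D_i(Q)\le D_i(\bar P_i,Q_{-i})+\eps\qquad\text{whenever }Q_i=P_i .
\end{equation}

\begin{claim}\label{cl_rec}
For every $s$, $\Lambda_s\le |C_s|^2(\Lambda_{s-1}+3\eps)$.
\end{claim}

\begin{proof}
Let $k=|C_s|$, and let $Q$ agree with $P$ on $N_s$. If $k=1$, the member of $C_s$ loses with probability at most $\eps$ by individual rationality, and the claim follows. Assume $k\ge2$. Let $\bar Q$ arise from $Q$ when every $i\in C_s$ reports $\bar P_i$.

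Fix $i_1\in C_s$, and let $i_{j+1}$ be the member of $C_s$ whose TTC object is $x_{i_j}$. Let $Q^j$ arise from $Q$ when $i_1,\dots,i_j$ change their reports as above, so that $Q^0=Q$ and $Q^k=\bar Q$. By \eqref{eq_ic},
\[
D_{i_j}(Q^{j-1})\le D_{i_j}(Q^j)+\eps\qquad(1\le j\le k).
\]
At $Q^j$, agent $i_j$ receives an object outside $U_{i_j}\cup\{x_{i_j}\}$ with probability at most $\eps$. When she keeps $x_{i_j}$, agent $i_{j+1}$ either loses or gains. By \eqref{eq_gain},
\[
D_{i_j}(Q^j)\le \eps+D_{i_{j+1}}(Q^j)+\Lambda_{s-1}\qquad(1\le j<k).
\]
Combining these inequalities gives
\[
D_{i_1}(Q)\le(2k-1)\eps+(k-1)\Lambda_{s-1}+D_{i_k}(\bar Q).
\]
As $i_1$ runs through $C_s$, so does $i_k$. Hence
\begin{equation}\label{eq_sum}
\sum_{i\in C_s}D_i(Q)\le k(2k-1)\eps+k(k-1)\Lambda_{s-1}+\sum_{i\in C_s}D_i(\bar Q).
\end{equation}

The last sum is the expected number of members of $C_s$ who lose at $\bar Q$. Take a lottery inducing $\varphi(\bar Q)$ that is efficient with probability at least $1-\eps$. Except with probability at most $(k+1)\eps$, the assignment drawn is Pareto efficient at $\bar Q$ and gives each $i\in C_s$ an object in $U_i\cup\{x_i\}$.

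Consider such an assignment. If some member of $C_s$ gains, at most $k-1$ members lose. If none gains, each member receives $t_i$ or $x_i$. Since $C_s$ is a cycle, either all receive $t_i$ or all keep $x_i$. The latter is inefficient, so no member loses. By \eqref{eq_gain},
\[
\sum_{i\in C_s}D_i(\bar Q)\le (k-1)\Lambda_{s-1}+k(k+1)\eps .
\]
Substituting in \eqref{eq_sum} bounds its left side by $(k^2-1)\Lambda_{s-1}+3k^2\eps$. The members of $N_{s-1}$ contribute at most $\Lambda_{s-1}$ more.
\end{proof}

If nobody loses, Claim~\ref{cl_gain} shows that the assignment is $T(P)$. Thus $\dist(\varphi,P)\le\Lambda_q$, and iterating Claim~\ref{cl_rec} gives the first inequality of the theorem.

For the second, put $\gamma=3^{2/3}>2$. Every positive integer $k$ satisfies $k^2\le\gamma^k$. The numbers $|C_s|+\dots+|C_q|$ are distinct integers not exceeding $n$. Therefore
\[
\sum_{s=1}^q\prod_{j=s}^q|C_j|^2\le\sum_{v=1}^n\gamma^v\le2\gamma^n .
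\]
This completes the proof. \hfill$\square$

\section{A criterion for SD-Pareto efficiency}

Given a profile and a probabilistic assignment $A$, say that $i$ \emph{holds} $x$ if $A_{ix}>0$. Draw an \emph{arc} from $x$ to $y$ if some agent who holds $x$ strictly prefers $y$ to $x$. The following criterion is due to \citet{bogomolnaia2001}. We include a proof to cover eligibility constraints.

\begin{lemma}\label{lem_acyclic}
If there is no cycle of arcs, then $A$ is SD-Pareto efficient.
\end{lemma}

\begin{proof}
Choose prices for the objects that increase strictly along every arc. Suppose $B\ne A$ weakly stochastically dominates $A$ for every agent. Each agent's two lotteries can be coupled so that her object under $B$ is always at least as good as her object under $A$. Her expected price is then at least as high under $B$, and it is strictly higher if the two lotteries differ. This is impossible, since under both matrices the expected prices add up to the total price of all objects.
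\end{proof}

In the remaining proofs, an agent and her endowment are denoted by the same symbol.

\section{Proof of Theorem \ref{thm_2}}

Decreasing $\eps$ if necessary, assume that $(9+\dots+9^q)\eps\le1$.

\medskip
\noindent\textbf{Agents and active profiles.}
For $s=1,\dots,q+1$, \emph{tier} $s$ consists of the three agents $(s,a)$ with $a\in\Z_3$. The members of tier $q+1$ are called \emph{couriers}. There is one further agent $r$. The remaining agents, at most two, are \emph{idle}. Put $t_{(s,a)}=(s,a+1)$.

For each agent who is not idle, fix a ranking of the other agents' objects as follows. Unspecified comparisons are fixed arbitrarily.
\begin{itemize}
\item For $s\le q$, agent $(s,a)$ ranks the objects of tier $1$ first, then those of tier $2$, and so on through tier $s-1$. Next come $t_{(s,a)}$, then $r$, then the rest.
\item Courier $(q+1,a)$ ranks tiers $1,\dots,q$ in that order, with $(s,a)$ first within each tier $s$. Next comes $t_{(q+1,a)}$, then the rest.
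\item Agent $r$ ranks the three courier objects first.
\end{itemize}
A profile is \emph{active} if it agrees with these rankings, each $(s,a)$ prefers $t_{(s,a)}$ to her endowment, agent $r$ prefers all courier objects to hers, and each idle agent ranks her endowment first. At an active profile, TTC clears the tiers in order. It gives $t_i$ to each member $i$ of a tier, and the other agents keep their endowments.

At an active profile, an agent in tiers $1,\dots,q$ is \emph{wide} if she prefers $r$ to her endowment, and \emph{narrow} otherwise. A narrow agent $i$ ranks her endowment just below $t_i$.

\medskip
\noindent\textbf{Weights.}
Put $W_0=0$ and $W_s=9(W_{s-1}+\eps)$, so that $W_q=(9+\dots+9^q)\eps\le1$. For $1\le s\le q$, let $\theta_{s,0}=0$ and $\theta_{s,1}=\theta_{s,2}=W_{s-1}$. Define
\[
\lambda_{(s,a)}=2W_{s-1}+\theta_{s,a+1}+3\eps .
\]
The three weights in tier $s$ add up to $8W_{s-1}+9\eps$. Hence the weights in tiers $1,\dots,s$ add up to $W_s$.

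\medskip
\noindent\textbf{The rule.}
At a profile that is not active, $\varphi=T$. At an active profile, $\varphi$ draws one of the modifications of $T(P)$ listed below, and draws $T(P)$ itself with the remaining probability. In each modification, agents who are not mentioned receive their TTC objects.

\emph{Case A: nobody is narrow.} Let $c=(q+1,0)$. For each $u$ in tiers $1,\dots,q$, with probability $\lambda_u$, courier $c$ receives $t_u$, agent $u$ receives $r$, and agent $r$ receives $t_c$.

\emph{Case B: somebody is narrow.} Let $s$ be the first tier with a narrow agent, and let $S\subseteq\Z_3$ index its narrow members. The table specifies a set of \emph{keepers}, a \emph{mover} and an object $(s,y)$, all in tier $s$, together with a number $\mu_S$.
\[
\begin{array}{c|c|c|c|c}
S&\text{keepers}&\text{mover}&y&\mu_S\\ \hline
\{a\}&\{a\}&a-1&a+1&W_{s-1}+\theta_{s,a+1}+2\eps\\
\Z_3\setminus\{a\}&\Z_3\setminus\{a\}&a&a&\theta_{s,a}+\eps\\
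\Z_3&\{1,2\}&0&0&0
\end{array}
\]
Let $c=(q+1,y)$. In every modification, the keepers receive their endowments, courier $c$ receives $(s,y)$, and agent $r$ receives $t_c$. In addition:
\begin{itemize}
\item for each $u$ in tiers $1,\dots,s-1$, with probability $\lambda_u$, the mover receives $t_u$ and agent $u$ receives $r$;
\item with probability $\mu_S$, the mover receives $r$.
\end{itemize}

These modifications are assignments. In the first row of the table, note that agent $(s,a+1)$ receives her TTC object, which is the mover's endowment. Their total probability is $W_q$ in Case A. In Case B it is $W_{s-1}+\mu_S\le3W_{s-1}+2\eps\le W_q$. So $\varphi$ is well defined.

The rule is SD-individually rational, because object $r$ goes only to its owner or to a wide agent, and every other new object is at least as good as the recipient's endowment. In Case A, agent $r$ trades with probability $W_q$, so the distance from TTC is at least $W_q$. Finally, $q\ge(n-6)/3$ gives $9^q\ge3^{2n/3}/81$. The next two claims complete the proof.

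\begin{claim}
The rule $\varphi$ is SD-Pareto efficient.
\end{claim}

\begin{proof}
At an inactive profile, every arc leads to an earlier trading cycle, so Lemma~\ref{lem_acyclic} applies. Consider an active profile. No arc enters $r$, since no agent holds an object that she ranks below $r$. No arc leaves the object of an idle agent. An arc from an object in a tier ends in the same tier or an earlier one. Any cycle of arcs must therefore lie within one tier.

Within tier $q+1$, arcs come only from the preference of agent $r$, so they are acyclic. In Case A, arcs within any other tier come only from the preference of $c$.

In Case B, arcs within a tier before $s$ come only from the preference of the mover. There are no arcs within tiers $s+1,\dots,q$. Within tier $s$, courier $c$ creates no arc, since she holds her best object of that tier. The only arcs there lead from a keeper's endowment to her TTC object. These form no cycle, because the mover is not a keeper. Lemma~\ref{lem_acyclic} applies again.
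\end{proof}

\begin{claim}
The rule $\varphi$ is $\eps$-SD-truncation-proof.
\end{claim}

\begin{proof}
An idle agent receives her TTC object at every profile, so she cannot manipulate. Let another agent $i$ truncate, changing $P$ to $P'$. If $P$ is inactive, so is $P'$, and TTC is used at both. If $P$ is active and $P'$ is not, then $i$ keeps her endowment at $P'$: all objects that she now ranks above it are removed in earlier tiers. This is not profitable, by individual rationality.

Suppose both profiles are active. The outcome depends only on who is narrow, so assume that $i=(s,a)$ changes from wide to narrow. If an earlier tier has a narrow agent, $i$ receives $t_i$ at both profiles. Otherwise, let $S\subseteq\Z_3\setminus\{a\}$, possibly empty, index the narrow members of tier $s$ at $P$. Consider an upper contour set $U$ of $P_i$.

If $r\in U$, then truthful reporting gives $U$ probability one.

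If $t_i\notin U$, then $U$ has probability zero at $P'$ unless $i$ is the mover there. That requires $a=0$ and $S=\{1,2\}$. In this case she is also the mover at $P$, and she receives each object $t_u$ of an earlier tier with the same probability $\lambda_u$ at both profiles.

The remaining case is $U=U(t_i,P_i)$. The following table gives the probability that $i$ receives an object outside $U$.
\[
\begin{array}{c|c|c}
S&\text{at }P&\text{at }P'\\ \hline
\emptyset&2W_{s-1}+\theta_{s,a+1}+3\eps&2W_{s-1}+\theta_{s,a+1}+2\eps\\
\{a+1\}&W_{s-1}+\theta_{s,a+2}+2\eps&W_{s-1}+\theta_{s,a+2}+\eps\\
\{a+2\}&0&W_{s-1}+\theta_{s,a+1}+\eps\\
\{a+1,a+2\}&\theta_{s,a}+\eps&\theta_{s,a}
\end{array}
\]
In the first row, the entry at $P$ is $\lambda_i$, whether or not a later tier has a narrow agent. In every row, truncation lowers the probability by at most $\eps$.
\end{proof}

\section{Proof of Theorem \ref{thm_3}}

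\noindent\textbf{The market.}
Let $m=n-6L$. There are \emph{chain agents} $c_1,\dots,c_m$, and we write $r$ for the object $c_1$. For each \emph{level} $\ell=1,\dots,L$ and each $b\in\{1,2,3\}$, there is a \emph{pair} consisting of a \emph{gate} $g_\ell^b$ and her \emph{mate} $h_\ell^b$. Put $G_\ell=\{g_\ell^1,g_\ell^2,g_\ell^3\}$ and $G_{L+1}=\emptyset$.

The table lists the eligible objects of each agent, in the order of her \emph{reference preference}. Each set $G_\ell$ is ordered by index. The profile of reference preferences is $P^*$.
\[
\begin{array}{c|l}
\text{agent}&\text{eligible objects}\\ \hline
c_j\ (j<m)&c_{j+1},\ c_j\\
c_m&G_1,\ c_m\\
g_\ell^b&G_{\ell+1},\ h_\ell^b,\ g_\ell^b\\
h_\ell^b&g_\ell^b,\ r,\ h_\ell^b
\end{array}
\]
Say that a mate \emph{refuses} if she reports the order $g_\ell^b,\,h_\ell^b,\,r$.

Write $i\to j$ when $i$ receives the object of $j$. Every feasible cycle with more than one agent is either a swap within a pair or a \emph{long cycle}
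\[
c_1\to\dots\to c_m\to g_1^{b_1}\to\dots\to g_d^{b_d}\to h_d^{b_d}\to c_1 .
\]
A long cycle contains all three objects for which its mate is eligible. So TTC can execute it only if that mate ranks $r$ first. Individual rationality and Pareto efficiency of TTC now give the following.

\begin{lemma}\label{lem_base}
If no mate ranks $r$ first at $P$, then at $T(P)$ a pair swaps exactly when each of its members prefers the other's object to her own. All other agents keep their endowments.
\end{lemma}

\medskip
\noindent\textbf{The deterministic rules.}
A \emph{path} is a vector $\pi=(b_1,\dots,b_L)\in\{1,2,3\}^L$. Given $\pi$, abbreviate $g_\ell=g_\ell^{b_\ell}$ and $h_\ell=h_\ell^{b_\ell}$. The other pairs are \emph{off the path}. A profile is \emph{ready} for $\pi$ if the following hold.
\begin{enumerate}[label=(R\arabic*)]
\item Each $c_j$ with $j<m$ prefers $c_{j+1}$ to her endowment, and $c_m$ prefers $g_1$ to hers.
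\item Agent $g_L$ and all members of pairs off the path report their reference preferences.
\item For each $\ell<L$, agent $g_\ell$ prefers $g_{\ell+1}$ both to $h_\ell$ and to her endowment.
\item Each level $\ell<L$ is either closed or open. It is \emph{closed} if $h_\ell$ refuses. It is \emph{open} if $h_\ell$ reports her reference preference and $g_\ell$ prefers $h_\ell$ to her endowment.
\end{enumerate}
These conditions do not involve the report of $h_L$. The \emph{depth} $d$ of a ready profile is its first open level, or $L$ if there is none.

Suppose that $P$ is ready and $h_L$ does not rank $r$ first. Then Lemma~\ref{lem_base} applies. Define the assignment $\alpha^\pi(P)$ as follows. It executes the long cycle
\[
c_1\to\dots\to c_m\to g_1\to\dots\to g_d\to h_d\to c_1,
\]
leaves $h_1,\dots,h_{d-1}$ with their endowments, and treats all other pairs as $T(P)$ does. We use three rules.
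\begin{itemize}
\item The rule $f_1^\pi$ selects $\alpha^\pi(P)$ if $P$ is ready and $h_L$ reports her reference preference. Otherwise it selects $T(P)$.
\item The rule $f_2^\pi$ selects $\alpha^\pi(P)$ if $P$ is ready and $h_L$ does not rank $r$ first. Otherwise it selects $T(P)$.
\item The rule $f_3^\pi$ equals $f_1^\pi$, except at ready profiles of depth $L$ at which $h_L$ refuses. There it selects $T(P)$ with the swap between $g_L$ and $h_L$ cancelled.
\end{itemize}
For $k=1,2,3$, let $\varphi^k=3^{-L}\sum_\pi f_k^\pi$. We show that these are the rules in (i), (ii) and (iii), respectively.

The profile $P^*$ is ready for every path and has depth $1$. Hence every agent trades at $P^*$ under every $f_k^\pi$. By Lemma~\ref{lem_base}, only the $6L$ members of pairs trade under TTC.

The rules $f_1^\pi$ and $f_3^\pi$ are individually rational by (R1)--(R4). Under $f_2^\pi$, individual rationality can fail only for $h_L$, at a ready profile of depth $L$.

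\begin{claim}\label{cl_sp}
The rules $f_2^\pi$ and $f_3^\pi$ are strategy-proof. Under $f_1^\pi$, only $h_L$ can manipulate, and only at ready profiles of depth $L$.
\end{claim}

\begin{proof}
First let $f$ be $f_1^\pi$ or $f_2^\pi$. Call a profile \emph{active} if the definition of $f$ prescribes $\alpha^\pi$ there. Fix an agent $i$ and the reports of the others. If no report of $i$ makes the profile active, she faces TTC and cannot manipulate. So assume that some report does. Then no mate other than $i$ ranks $r$ first.

\emph{Case 1: $i$ belongs to a pair off the path.} She receives her TTC object whatever she reports.

\emph{Case 2: $i=g_L$, or $i=c_j$ with $j<m$.} She has two eligible objects. If her endowment is her first choice, she receives it. Otherwise her only misreport is to rank it first, which gives her the endowment.

\emph{Case 3: $i=c_m$.} The profile is active exactly when she ranks $g_1$ above her endowment, and then she receives $g_1$. Otherwise she keeps her endowment, by Lemma~\ref{lem_base}. So she receives her reported best object in $\{g_1,c_m\}$.

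\emph{Case 4: $i=g_\ell$ with $\ell<L$.} The depth $d$ of an active profile is determined by the mates' reports. If $\ell\ge d$, she always receives her TTC object; for $\ell=d$ this holds because the level is open. Suppose $\ell<d$, so that level $\ell$ is closed. The profile is active exactly when she ranks $g_{\ell+1}$ above both $h_\ell$ and her endowment, and then she receives $g_{\ell+1}$. Otherwise Lemma~\ref{lem_base} gives her the better of $h_\ell$ and her endowment. So she receives her reported best object in $\{g_{\ell+1},h_\ell,g_\ell\}$.

\emph{Case 5: $i=h_\ell$, and some level before $\ell$ is open.} She always receives her TTC object.

\emph{Case 6: $i=h_\ell$, all levels before $\ell$ are closed, and $g_\ell$ prefers her endowment to $h_\ell$.} Then $\ell<L$ by (R2). No other agent accepts the object of $i$, so she keeps it whatever she reports.

\emph{Case 7: $i=h_\ell$, all levels before $\ell$ are closed, and $g_\ell$ prefers $h_\ell$ to her endowment.} Suppose first that $i$ ranks $r$ first, so that TTC is used. We show that she receives $r$. If she did not, TTC would execute no long cycle, because no other mate ranks $r$ first. Consider the long cycle along $\pi$ that ends at $h_\ell$. By (R1) and (R3), it would make the chain agents and $g_1,\dots,g_{\ell-1}$ strictly better off than under TTC. It would make $g_\ell$ weakly better off and $h_\ell$ strictly better off. This contradicts the core property stated in Section~\ref{sec_ttc}.

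Now let $\ell<L$. If $i$ ranks her endowment first, TTC is used and she keeps it. If she reports her reference preference, the profile is active with depth $\ell$, and she receives $r$. If she refuses, the profile is active with a greater depth, and she keeps her endowment. These cases cover all her reports. In each, she receives her reported best object in $\{r,h_\ell\}$.

Finally, let $\ell=L$. Under $f_2^\pi$ she receives $r$ whatever she reports. Under $f_1^\pi$ she receives her reported best object in $\{r,h_L\}$, except that refusing gives her $g_L$. This is the exception in the claim.

It remains to consider $f_3^\pi$. It differs from $f_1^\pi$ only in the objects of $g_L$ and $h_L$. The argument of Case 2 still applies to $g_L$. For $h_L$, the only change is that refusing in Case 7 now gives her the endowment, which removes the exception.
\end{proof}

\begin{claim}\label{cl_eff}
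The rules $\varphi^1$ and $\varphi^2$ are SD-Pareto efficient.
\end{claim}

\begin{proof}
Fix $k\in\{1,2\}$ and a profile $P$. If $P$ is active for no path, the outcome is $T(P)$, for which every arc leads to an earlier trading cycle. Otherwise, $\varphi^k(P)$ is a mixture of $T(P)$ and the assignments $\alpha^\pi(P)$ of the paths for which $P$ is active. By (R2), each refusing mate lies on all these paths. They therefore have the same depth $d$ and the same first $d-1$ pairs.

We list the possible arcs, using Lemma~\ref{lem_base}.
\begin{enumerate}[(a)]
\item \emph{Chain objects.} When held by its owner, such an object has arcs only to the next chain object or to $G_1$. When held by the preceding chain agent, it has none. When $r$ is held by a mate, its arcs lead to her gate's object or, if she is at level $L$, to her own.

\item \emph{Objects of mates at levels $\ell<L$.} When held by the gate, such an object has arcs only to $G_{\ell+1}$. It is held by its owner only if she refuses, and then its only arc leads to her gate's object.

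\item \emph{Objects in $G_\ell$.} A mate who holds such an object ranks it first, and creates no arc. For $\ell<L$, its owner holds it only if she prefers it to her mate's object, so her arcs lead to $G_{\ell+1}$. For $\ell=L$, its owner's only arc leads to her mate's object. The only other possible holder is $g_{\ell-1}$, or $c_m$ if $\ell=1$, and this requires $\ell\le d$. This is the same agent for all the paths concerned. By (R1) and (R3), her arcs stay within $G_\ell$. They follow a single preference, so they are acyclic.

\item \emph{Objects of mates at level $L$.} Each holder of such an object ranks it first, so no arc leaves it.
\end{enumerate}
Arrange the objects as follows: first $c_1,\dots,c_m$, then the objects in (b), then the sets $G_1,\dots,G_L$, and last the objects in (d). Every arc leads forward, apart from the acyclic arcs within a set $G_\ell$. Lemma~\ref{lem_acyclic} completes the proof.
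\end{proof}

In particular, every $f_1^\pi(P)$ is Pareto efficient. So $f_3^\pi$ can be inefficient only at a ready profile of depth $L$ at which $h_L$ refuses.

\begin{claim}\label{cl_unique}
For every profile $P$ and agent $i$, there is at most one path $\pi$ such that $i=h_L$ and $P$ is ready for $\pi$ with depth $L$.
\end{claim}

\begin{proof}
The identity of $i$ determines $b_L$. For $\ell<L$, level $\ell$ is closed, so by (R2) the mate $h_\ell^{b_\ell}$ is the only refusing mate at that level. This determines $b_\ell$.
\end{proof}

We can now verify the three statements.

For (i), fix $P$, an agent $i$ and a misreport. By Claims~\ref{cl_sp} and~\ref{cl_unique}, the misreport gives $i$ a better object under at most one of the $3^L$ rules $f_1^\pi$. It therefore raises the probability of any upper contour set by at most $3^{-L}$. The rule $\varphi^1$ is SD-individually rational, and it is SD-Pareto efficient by Claim~\ref{cl_eff}.

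For (ii), $\varphi^2$ is a lottery over strategy-proof rules by Claim~\ref{cl_sp}, and it is SD-Pareto efficient by Claim~\ref{cl_eff}. By Claim~\ref{cl_unique}, at a given profile a given agent receives an object worse than her endowment under at most one path.

For (iii), $\varphi^3$ is a lottery over strategy-proof and individually rational rules. If $f_3^\pi(P)$ is inefficient, then $P$ is ready with depth $L$, and $h_L$ is the only refusing mate at level $L$. By Claim~\ref{cl_unique}, this happens for at most one path. So the assignment drawn is Pareto efficient with probability at least $1-3^{-L}$. \hfill$\square$

\end{document}
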